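# Robust Average Consensus for Multiple Lagrangian Systems Without Communication Under Switching Directed Graphs: Impossible for Smooth Bounded-Gain Algorithms, Achievable by Nonsmooth Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study where a network of Lagrangian systems comes to rest when the agents sense one another but exchange no messages. Under a fixed directed graph, integral action is known to make the consensus equilibrium a weighted average of the initial positions, whatever the disturbances. We ask whether this survives switching, in the sense of exponential input-to-state stability about a prescribed function of the initial positions.

For algorithms of any order that are smooth with bounded gains at consensus, it does not. If any one link may drop out once, then, to first order at consensus, each direction of the equilibrium is dictated by a single agent. This excludes every nontrivial weighted average. Near a normally stable, nondictatorial equilibrium, arbitrarily small disturbances and repeated dropouts move a smooth time-invariant network by a fixed distance.

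The obstruction disappears without smoothness. For uniformly jointly strongly connected graphs with known bounds, an anonymous, time-invariant, locally Lipschitz algorithm robustly assigns the componentwise maximum. With labels and a common clock, every Lipschitz function that fixes consensus configurations can be assigned, including the exact average. Each agent measures only its own state and one weighted sum of relative positions. The exponential estimate is proved for known dynamics. For unknown parameters and bounded disturbances of unknown size, we prove convergence to the same point.

## I. Introduction

Leaderless consensus is a basic task in distributed coordination. For mechanical agents the agreed value is a physical configuration, so it matters where the group stops. The problem is hardest when the agents rely on sensing alone. Their positions are then their only signals, and a disturbance on one agent corrupts the information available to the others.

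Consensus of Lagrangian systems is established for undirected graphs in [2] and for directed graphs in [3]. An integral term yields an explicit equilibrium in [4]. Mei [1] combines this idea with a robust adaptive term. For a fixed directed graph with a spanning tree, the agents in [1] converge to
$$\sum_i\frac{\xi_i}{\alpha_i}q_i(0)\Big/\sum_i\frac{\xi_i}{\alpha_i},$$
where $\xi$ is a left null vector of the Laplacian and the $\alpha_i$ are control gains. Neither the unknown parameters nor the disturbances enter this formula.

For switching directed graphs, consensus is obtained in [1], [5], [6], but there is no such formula. Even boundedness of the positions is delicate. In [1] it follows from an integrable tracking error, produced by a feedback whose slope grows without bound. Robust consensus estimates such as [7] bound the disagreement, but do not tie the group to a prescribed point. The design in [8] deliberately lets external forces move the equilibrium, and [9] studies how network perturbations change the agreement trajectory of linear time-invariant agents.

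More is known when messages are allowed. Push-sum [10] and surplus [11] algorithms compute the average on unbalanced graphs using out-degrees. Anonymous deterministic broadcast algorithms cannot do so without such information [12]. The recent algorithm in [13] dispenses with out-degrees and converges exponentially, using labels and $n$-dimensional messages. These methods exchange virtual variables, which mechanical disturbances do not affect.

We therefore ask whether sensing alone can keep the equilibrium independent of the disturbances and the switching, without gains that grow in time. The results are as follows.

1. No algorithm that is smooth with bounded gains at consensus achieves exponential input-to-state stability about a nontrivial weighted average, if any one link may drop out once (Theorem 3.1). Labels, clocks, relative velocities and full knowledge of the model do not help. Smooth time-invariant algorithms drift near every normally stable, nondictatorial equilibrium (Theorem 3.2).
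2. On uniformly jointly strongly connected graphs with known bounds, a locally Lipschitz time-invariant algorithm achieves this stability about the componentwise maximum, without labels or clocks (Theorem 4.1).
3. On the same graphs, with labels and a common clock, it is achieved about any Lipschitz function that fixes consensus configurations (Theorem 4.2).

In the last two results, the exponential estimate uses the model of each agent, while exact convergence also holds under the uncertainties of [1]. Unlike the algorithms of [1], ours need common design parameters.

The contrast between smooth and nonsmooth feedback is reminiscent of Brockett's obstruction [14], although the mechanism is different. Several ingredients are borrowed. The reference-model architecture and the adaptive tracking law come from [1], and the two-node form of the reference model comes from [15]. We also use signalling by motion [16], zooming quantizers [17], modulo coding [18], maximum consensus with a decrement [19], and the cut-and-paste argument of communication complexity [20].

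*Notations:* $|\cdot|$ is the maximum norm, also for stacked vectors, and $\|\cdot\|$ is the Euclidean norm. The vector of ones is $\mathbf 1_p$. Piecewise continuous functions are right-continuous, and derivatives at jumps are right derivatives. For $x=(x_1,\dots,x_n)$, let $D(x)=\max_{i,j}|x_i-x_j|$. For a signal $f$, let
$$\langle f\rangle_\lambda(t)=\sup_{0\le s\le t}e^{-\lambda(t-s)}|f(s)|.$$
Note that $\langle f\rangle_\lambda(s)\le e^{\lambda(t-s)}\langle f\rangle_\lambda(t)$ for $s\le t$. If $f$ is bounded and tends to zero, so does $\langle f\rangle_\lambda$.

## II. Background

### A. Euler–Lagrange System

There are $n\ge2$ agents with dynamics
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+d_i(t)=\tau_i,\qquad q_i\in\mathbb R^p. \tag{1}$$
The coefficients are smooth and the disturbances $d_i$ are piecewise continuous. We assume the standard properties [21].

- **(A1)** $M_i$ is symmetric, with eigenvalues between two positive constants.
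- **(A2)** $\dot M_i-2C_i$ is skew symmetric.
- **(A3)** $M_i(q_i)v+C_i(q_i,\dot q_i)w+g_i(q_i)=Y_i(q_i,\dot q_i,v,w)\Theta_i$, with a known smooth regressor $Y_i$ and a constant vector $\Theta_i$.

### B. Graph Theory

A switching signal is a piecewise continuous matrix $[a_{ij}(t)]$ with nonnegative entries and zero diagonal. The link $(j,i)$ is present, meaning that $i$ senses $j$, when $a_{ij}(t)>0$. The Laplacian is $\mathcal L(t)$. We use two classes of signals.

For a fixed weighted directed graph $\mathcal G$, the class $\mathcal D(\mathcal G)$ consists of $\mathcal G$ itself and all signals obtained from it by one *dropout*. A dropout sets one weight to zero on one interval $[s,s')$ of length at most $1$.

For positive constants $\beta,T,\underline a$, the class $\mathcal S(\beta,T,\underline a)$ consists of the signals with $\sum_ja_{ij}(t)\le\beta$ and the following property. For every $t\ge0$ and every nonempty proper set $\mathcal U$ of agents, some $i\notin\mathcal U$ satisfies
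$$\int_t^{t+T}\sum_{j\in\mathcal U}a_{ij}(s)\,ds\ge\underline a. \tag{2}$$
This is uniform joint strong connectivity, with no dwell time required. If $\mathcal G$ is strongly connected, then $\mathcal D(\mathcal G)\subset\mathcal S(\beta,2,\underline a)$, where $\beta$ is its largest weighted in-degree and $\underline a$ its smallest positive weight.

### C. Assignment of the Consensus Equilibrium

Write $x_i=q_i(0)$, and let $F:(\mathbb R^p)^n\to\mathbb R^p$.

**Definition 2.1.** An algorithm *robustly assigns* $F$ over a class of signals if there are $K,\lambda>0$ such that, for every signal in the class, all initial positions and velocities, and every disturbance, the solution exists for $t\ge0$ and
$$|q_i(t)-F(x)|+|\dot q_i(t)|+|\ddot q_i(t)|\le Ke^{-\lambda t}\big(D(x)+|\dot q(0)|\big)+K\langle d\rangle_\lambda(t) \tag{3}$$
for all $i$.

Thus a small persistent disturbance causes a proportionally small error for all time, and the effect of a transient disturbance disappears. Taking $t=0$ shows that $F(c,\dots,c)=c$ is necessary.

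## III. Limitations of Smooth Algorithms

### A. Algorithms with Bounded Gains

We allow generous information. Agent $i$ knows the time, its own state, its row $a_i=(a_{ij})_j$, and the labelled measurements
$$\omega_i=\big(a_{ij}(q_j-q_i),\ a_{ij}(\dot q_j-\dot q_i)\big)_{j}.$$
Its controller has a state $\chi_i$ of any finite dimension:
$$\tau_i=U_i(t,a_i,\chi_i,q_i,\dot q_i,\omega_i),\qquad \dot\chi_i=f_i(t,a_i,\chi_i,q_i,\dot q_i,\omega_i),\qquad \chi_i(0)=\chi_i^0(q_i(0),\dot q_i(0)). \tag{4}$$
The state $\chi_i$ may also be reset, as a function of the same arguments, at prescribed positive instants whose spacing is bounded below. All these maps may depend on $i$, $n$, $\mathcal G$ and the exact models of all agents.

The algorithm is *smooth with bounded gains at* $c\in\mathbb R^p$ if the following hold.

- **(S1)** When all agents start at rest at $c$ and $d=0$, they stay there, and the controller trajectories do not depend on the switching signal.
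- **(S2)** Near this rest solution, all maps are $C^1$ in their state and measurement arguments. They and their Jacobians are piecewise continuous in $t$, locally uniformly in those arguments. The Jacobians are bounded along the rest solution.

Linearize at the rest solution, and let $X_i=(\delta q_i,\delta\dot q_i,\delta\chi_i)$. Under $\mathcal G$ we obtain
$$\dot X_i=A_i(t)X_i+\sum_jB_{ij}(t)\begin{pmatrix}\delta q_j\\ \delta\dot q_j\end{pmatrix}+G_id_i, \tag{5}$$
together with linear resets having the same coupling pattern. The coefficients are bounded, and $B_{ij}=0$ unless $(j,i)$ is a link. During a dropout of $(j,i)$, only the coefficients of agent $i$ change, and $B_{ij}$ vanishes.

An *event* consists of an interval $J=[s,s')$ of length at most $1$, a disturbance vanishing outside $J$, and either no dropout or one dropout on $J$.

**Lemma 3.1.** Suppose that there are matrices $H_i,W_i$ and constants $K,\lambda>0$ for which the linearized network has the following properties.

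- **(L1)** Under $\mathcal G$, with $d=0$ and $X_i(0)=H_ix_i$ for arbitrary vectors $x_i$,
$$\Big|\delta q_i(t)-\sum_jW_jx_j\Big|+|\delta\dot q_i(t)|+|\delta\ddot q_i(t)|\le K|x|e^{-\lambda t}.$$
- **(L2)** The response to every event, from the zero state, satisfies $|\delta q(t)|\le Ke^{-\lambda(t-s)}\sup|d|$ for $t\ge s$.

Then the sum of the ranges of $W_1,\dots,W_n$ is direct.

*Proof:* Let $\varphi$ be $C^1$ with piecewise continuous second derivative. A *false reading* $\varphi$ on the link $(j,i)$ during $J$ means that, for $t\in J$, agent $i$ receives $(\delta q_j+\varphi,\delta\dot q_j+\dot\varphi)$ in place of $(\delta q_j,\delta\dot q_j)$. Let $R[\varphi,J]$ be the resulting position response under $\mathcal G$, from the zero state and with $d=0$.

*Step 1: a false reading is the difference of two events.* Let $J=[s,s')$ have length at most $1$, and let $\varphi(s)=\dot\varphi(s)=0$. Put $\|\varphi\|_J=\sup_J(|\varphi|+|\dot\varphi|+|\ddot\varphi|)$.

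Drop $(j,i)$ on $J$, and choose $d$ on $J$ so that $\delta q_j=\varphi$ and $\delta q_l=0$ for $l\ne j$. This is possible because the prescribed motion determines each $\delta\chi_l$ and $\delta\tau_l$, after which we set
$$d_l=\delta\tau_l-M_l(c)\,\delta\ddot q_l-\partial g_l(c)\,\delta q_l .$$
Agent $i$ receives only zero inputs, so $X_i=0$ and $d_i=0$ on $J$. Since the coefficients are bounded, $\sup|d|\le K_1\|\varphi\|_J$, with $K_1$ independent of $J$.

The same trajectory solves the equations without the dropout, with the disturbance $d$ and the false reading $-\varphi$. Indeed, agent $i$ again receives only zero inputs on $J$, and all other equations are unchanged. By linearity,
$$R[\varphi,J]=(\text{response to } d\text{ without the dropout})-(\text{response to } d\text{ with the dropout}).$$
Hence (L2) gives
$$|R[\varphi,J](t)|\le2KK_1\|\varphi\|_Je^{-\lambda(t-s)},\qquad t\ge s. \tag{6}$$

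*Step 2: decaying false readings leave no trace.* Let $|\nu|+|\dot\nu|+|\ddot\nu|=O(e^{-\lambda t})$. We claim that $R[\nu,[0,\infty)]$ tends to zero.

Choose a smooth $\psi$ supported in $[0,1]$ with $\sum_{k\in\mathbb Z}\psi(t-k/2)=1$. On $[0,\infty)$, write $\nu=\sum_{k\ge-1}\nu_k$, where $\nu_k(t)=\psi(t-k/2)\nu(t)$. By (6), each piece with $0\le k\le2t$ contributes $O(e^{-\lambda t})$ at time $t$, uniformly in $k$. Later pieces contribute nothing. The total contribution of $k\ge0$ is therefore $O((1+t)e^{-\lambda t})$.

The piece $\nu_{-1}$ need not vanish at time zero. For $0<t_1<1$, choose $\varphi$ equal to $\nu_{-1}$ on $[t_1,1)$ with $\varphi(0)=\dot\varphi(0)=0$. Then
$$R[\nu_{-1},[t_1,1)]=R[\varphi,[0,1)]-R[\varphi,[0,t_1)],$$
which tends to zero by (6). The states at time $1$ whose free position response tends to zero form a finite-dimensional, hence closed, subspace. As $t_1\to0$, the state produced by $\nu_{-1}$ on $[t_1,1)$ converges to the one produced by $\nu_{-1}$ on $[0,1)$. The latter thus belongs to the subspace, and the claim follows.

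*Step 3: splicing two solutions.* Let $\sum_jW_jx_j=0$, and let $X$ be the solution in (L1). Every $\delta q_j$ then decays exponentially, with two derivatives.

Fix $k$. Keep the trajectory $X_k$ and replace every other $X_l$ by zero. The result is a solution under $\mathcal G$ with data $(0,\dots,x_k,\dots,0)$, with the false reading $\delta q_j$ on each link $(j,k)$, and with the false reading $-\delta q_k$ on each link $(k,l)$. By construction its positions tend to zero. By (L1), Step 2 and linearity, they tend to $W_kx_k$. Hence $W_kx_k=0$ for every $k$. ∎

We have the following main result for smooth algorithms.

**Theorem 3.1.** Let $\mathcal G$ be any weighted directed graph. Suppose that an algorithm (4) is smooth with bounded gains at $c$ and robustly assigns $F$ over $\mathcal D(\mathcal G)$. Then $F$ is differentiable at $(c,\dots,c)$, and its partial derivatives $W_i$ there satisfy
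$$\sum_iW_i=I_p,\qquad W_i^2=W_i,\qquad W_iW_k=0\quad(i\ne k). \tag{7}$$
In particular, $F$ is neither a weighted average with two or more nonzero weights nor a symmetric function of the agents.

*Proof:* Start the agents at rest at $c+x_i$, under $\mathcal G$ and with $d=0$. For fixed $t$, we have $q_i(t)=c+Q_i(t)x+o(|x|)$, where $Q_i(t)x$ is the linearized response. By (3),
$$\limsup_{x\to0}\frac{|F(c+x_1,\dots,c+x_n)-c-Q_i(t)x|}{|x|}\le2Ke^{-\lambda t}.$$
Consequently the matrices $Q_i(t)$ converge at rate $\lambda$ to a common limit $(W_1,\dots,W_n)$, which is the derivative of $F$. Differentiating the velocity and acceleration bounds in (3) gives the rest of (L1).

Next start from the rest solution and apply an event with disturbance $\varepsilon d$. Dividing (3) by $\varepsilon$ and letting $\varepsilon\to0$ gives (L2). By Lemma 3.1, the sum of the ranges of the $W_i$ is direct.

Differentiating $F(c',\dots,c')=c'$ gives $\sum_iW_i=I_p$. Thus $W_kv=\sum_iW_iW_kv$ for every $v$, and directness yields (7). A weighted average has $W_i=w_iI_p$, so at most one weight is nonzero. A symmetric function would have $W_i=I_p/n$, contrary to (7). ∎

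**Remark 3.1.** The theorem does not cover gains that grow without bound, such as the robust term in [1], or controller states initialized from neighbor measurements. It also relies on the absence of messages, since an averaging algorithm run on communicated virtual variables is unaffected by $d$.

### B. Drift of Time-Invariant Algorithms

Now let the controllers be $C^\infty$, time-invariant and free of resets. Let $X$ denote the full closed-loop state. Call an equilibrium $X^*$ under $\mathcal G$ a *normally stable consensus equilibrium* if the following hold.

- The equilibria near $X^*$ form a smooth manifold $\mathcal M$. At each of them all positions agree, and each remains an equilibrium when a link drops out.
- The Jacobian $A$ at $X^*$ has the eigenvalue zero with algebraic multiplicity $\dim\mathcal M$. Its other eigenvalues have negative real parts.

Then $e^{At}$ converges exponentially to a projection $A_\infty$. By the stable foliation theorem [22], every undisturbed solution under $\mathcal G$ starting near $X^*$ converges to a point $\Pi(X)\in\mathcal M$. The map $\Pi$ is $C^1$, is the identity on $\mathcal M$, and has derivative $A_\infty$ at $X^*$.

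Let $\pi(X)$ be the common position at $\Pi(X)$, and put $W_i=\partial\pi/\partial X_i$ at $X^*$. Call $X^*$ *nondictatorial* if the sum of the ranges of the $W_i$ is not direct. This holds whenever two agents can influence the consensus point in the same direction.

**Theorem 3.2.** Let $X^*$ be a nondictatorial, normally stable consensus equilibrium. There is $r>0$ such that, for every $\varepsilon>0$, some disturbance of finite duration with $|d|\le\varepsilon$, together with finitely many dropouts of one link, makes the solution from $X^*$ converge to a consensus point at distance at least $r$ from $\pi(X^*)$. The dropouts can be arbitrarily far apart. If the closed loop is linear, $r$ can be arbitrarily large.

*Proof:* The linearization satisfies (L1) with $H_i=I$. If its position response to every event tended to zero, time invariance and the exponential convergence of $e^{At}$ would give (L2), contradicting Lemma 3.1. Hence some event, normalized so that $|d|\le1$, has a limiting position response $v\ne0$.

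Let $\Psi(X,\varepsilon)$ be the state of the nonlinear system at the end of this event, started from $X$ with disturbance $\varepsilon d$. The map $\Gamma=\Pi\circ\Psi$ is $C^1$, and $\Gamma(X,0)=X$ on $\mathcal M$. The $\varepsilon$-derivative of $\pi\circ\Gamma$ at $(X^*,0)$ is $v$. So there are $r_0,K>0$ such that
$$|\Gamma(X,\varepsilon)-X|\le K\varepsilon,\qquad v^T\big(\pi(\Gamma(X,\varepsilon))-\pi(X)\big)\ge\tfrac12\varepsilon\|v\|^2$$
for $X\in\mathcal M$ with $|X-X^*|\le r_0$ and all small $\varepsilon>0$. It suffices to treat such $\varepsilon$.

Starting from $X^*$, we may iterate $\Gamma$ a total of $\lfloor r_0/(K\varepsilon)\rfloor$ times. This moves $\pi$ by at least $r_0\|v\|/(4K)$. Only finitely many continuous maps are composed. Replacing each intermediate $\Pi$ by a sufficiently long wait under $\mathcal G$ therefore changes the result arbitrarily little. We can take $r=r_0\|v\|/(8K)$. For a linear closed loop, $r_0$ is arbitrary and $K$ does not depend on it. ∎

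## IV. Consensus Algorithm Design Without Relative Velocity Feedback

Fix $\mathcal S=\mathcal S(\beta,T,\underline a)$. Agent $i$ now measures only $q_i$, $\dot q_i$ and
$$y_i=\sum_ja_{ij}(t)(q_j-q_i).$$
Step 1 of Lemma 3.1 uses superposition to cancel a disturbance while retaining a false reading. We prevent this cancellation by making each agent react to the magnitude of its own tracking error.

### A. Reference Model

Each agent runs
$$\dot z_i=\beta(\zeta_i-z_i),\qquad\dot\zeta_i=\beta(u_i-\zeta_i),\qquad z_i(0)=\zeta_i(0)=x_i, \tag{8}$$
where the command $u_i$ is designed below. The acceleration $\ddot z_i=\beta^2(u_i-2\zeta_i+z_i)$ is locally available. Let $e_i=q_i-z_i$.

When the model is known, we use
$$\tau_i=M_i(\ddot z_i-2\dot e_i-e_i)+C_i\dot q_i+g_i. \tag{9}$$
Otherwise we use the tracking law of [1], with unit gains:
$$\tau_i=-s_i+Y_i\hat\Theta_i-\frac{\hat d_is_i}{\|s_i\|+\mu_i(t)},\qquad \dot{\hat\Theta}_i=-Y_i^Ts_i,\qquad \dot{\hat d}_i=\frac{\|s_i\|^2}{\|s_i\|+\mu_i(t)}. \tag{10}$$
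Here $s_i=\dot e_i+e_i$ and $Y_i=Y_i(q_i,\dot q_i,\ddot z_i-\dot e_i,\dot z_i-e_i)$. The function $\mu_i$ is positive, continuous and integrable.

Regard $e$ as an external input, with $q=z+e$. A command law has *property* (R) *for* $F$ if there are $K,\lambda>0$ such that, for every signal in $\mathcal S$, every $x$ and every piecewise continuous $e$,
$$|z_i-F(x)|+|\zeta_i-F(x)|+|u_i-F(x)|\le Ke^{-\lambda t}D(x)+K\langle e\rangle_\lambda(t). \tag{R}$$
The command laws below are causal and globally Lipschitz between equally spaced clock instants. Their states therefore cannot escape in finite time while $e$ is bounded.

**Lemma 4.1.** Let such a command law have property (R). With (9), the algorithm robustly assigns $F$ over $\mathcal S$. With (10), for all parameters $\Theta_i$ and all bounded disturbances, the positions, velocities, adaptive estimates and torques are bounded, $q_i\to F(x)$, and $\dot q_i\to0$.

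*Proof:* Under (9), $\ddot e_i+2\dot e_i+e_i=-M_i^{-1}d_i$, with $e_i(0)=0$ and $\dot e_i(0)=\dot q_i(0)$. Decrease $\lambda$ so that $\lambda<1$, which preserves (R). By (A1), the quantities $|e|,|\dot e|,|\ddot e|$, and hence $\langle e\rangle_\lambda$, are bounded by a constant times $e^{-\lambda t}|\dot q(0)|+\langle d\rangle_\lambda$. Together with (R) and (8), this gives (3).

Under (10), let $\|d_i\|\le d_{\max}$ and
$$V_i=\tfrac12s_i^TM_is_i+\tfrac12\|\hat\Theta_i-\Theta_i\|^2+\tfrac12(\hat d_i-d_{\max})^2.$$
By (A3), $M_i\dot s_i+C_is_i=\tau_i-d_i-Y_i\Theta_i$. Using (A2),
$$\dot V_i\le-\|s_i\|^2+d_{\max}\|s_i\|-\frac{d_{\max}\|s_i\|^2}{\|s_i\|+\mu_i}\le-\|s_i\|^2+d_{\max}\mu_i.$$
Thus the estimates are bounded, and $s_i$ is bounded and square integrable. It follows that $e_i,\dot e_i$ are bounded, the solution is global, and $e_i\to0$. By (R), $z_i\to F(x)$ and $\dot z_i,\ddot z_i\to0$. Hence $\tau_i$ and $\dot s_i$ are bounded. Barbalat's lemma gives $s_i\to0$, so $\dot q_i\to0$. ∎

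We say that agent $i$ *follows* if $u_i=z_i+y_i/\beta$, and *holds* the target $w$ if $u_i=w$. The matrix $P=I_n-\mathcal L/\beta$ is row stochastic. Put $\bar z_i=\sum_jP_{ij}z_j$ and $\bar e=\sum_l|e_l|$. Then
$$|z_i+y_i/\beta-\bar z_i|\le\bar e. \tag{11}$$
Define
$$T_0=2nT,\qquad c_0=e^{-\beta T_0}\min\{1-e^{-\beta T},\ \underline ae^{-\beta T}\},\qquad\gamma=c_0^{2n}\in(0,1).$$

**Lemma 4.2.** Consider one coordinate of (8) on $[t_0,t_0+T_0]$, under a signal in $\mathcal S$. Let $m\in\mathbb R$, let $b\ge0$, and let $\sigma\ge0$ be piecewise continuous. Suppose that, for all $i$,
$$z_i(t_0)\le m,\qquad\zeta_i(t_0)\le m,\qquad u_i\le\max\{m-b,\bar z_i\}+\sigma.$$
Then all $z_i(t),\zeta_i(t)$ are at most $\bar m(t)=m+\beta\int_{t_0}^t\sigma$.

Suppose in addition that some agent $r$ satisfies either $\zeta_r(t_0)\le m-b$, or $u_r\le\max\{m,\bar z_r\}-b+\sigma$ throughout. Then at time $t_0+T_0$ all $z_i,\zeta_i$ are at most $\bar m(t_0+T_0)-\gamma b$.

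*Proof:* The deficits $\tilde z_i=\bar m-z_i$ and $\tilde\zeta_i=\bar m-\zeta_i$ are initially nonnegative and satisfy
$$\dot{\tilde z}_i\ge\beta(\tilde\zeta_i-\tilde z_i),\qquad\dot{\tilde\zeta}_i\ge\beta\min\Big\{b,\sum_jP_{ij}\tilde z_j\Big\}-\beta\tilde\zeta_i.$$
Their largest negative part $g$ satisfies $g(t)\le\beta\int_{t_0}^tg$, so $g=0$. This proves the first assertion. It also shows that no deficit decays faster than $e^{-\beta t}$. A lower bound attained at some time therefore persists to the end of the interval, up to the factor $e^{-\beta T_0}$.

Divide the interval into $2n$ windows of length $T$. The additional hypothesis gives $\tilde\zeta_r(t_0)\ge b$ or $\dot{\tilde\zeta}_r\ge\beta(b-\tilde\zeta_r)$. In either case $\tilde\zeta_r\ge c_0b$ after the first window. For $0\le k\le b$, we have two implications.

- If $\tilde\zeta_i\ge k$ during a window, then $\tilde z_i\ge c_0k$ afterwards.
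- If $\tilde z_j\ge k$ during a window for all $j$ in a nonempty proper set $\mathcal U$, take $i\notin\mathcal U$ from (2). Then $\dot{\tilde\zeta}_i\ge k\sum_{j\in\mathcal U}a_{ij}-\beta\tilde\zeta_i$, so $\tilde\zeta_i\ge c_0k$ afterwards.

Applying these alternately adds one variable in each window. At the end, all $2n$ deficits are at least $c_0^{2n}b$. ∎

Suppose that one agent holds $w$ and the others follow on $[t_0,t_0+h]$, where $h$ is a multiple of $T_0$. Define the *radius* about $w$ by $\rho=\max_i\max\{|z_i-w|,|\zeta_i-w|\}$. On each block of length $T_0$, apply Lemma 4.2 to the coordinates of $\pm(z-w)$, with $\sigma=\bar e$ and with $m=b$ equal to the initial radius. With $\eta=(1-\gamma)^{h/T_0}$, we obtain
$$\rho(t)\le\rho(t_0)+\beta\int_{t_0}^t\bar e,\qquad\rho(t_0+h)\le\eta\rho(t_0)+\beta\int_{t_0}^{t_0+h}\bar e. \tag{12}$$

**Remark 4.1.** Two linear algorithms show the scope of Theorem 3.1. First, if agent $1$ always holds $x_1$ and the others follow, (12) gives (R) for the dictatorial rule $F(x)=x_1$.

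Second, let all agents follow, so that $\dot z_i+\dot\zeta_i=y_i$. If a fixed probability vector $\xi$ satisfies $\xi^T\mathcal L(t)=0$ for all $t$, then $\frac12\sum_i\xi_i(z_i+\zeta_i)=\sum_i\xi_ix_i$ is conserved. In each coordinate, $\zeta_1$ is at least half the diameter away from the maximum or the minimum. By Lemma 4.2, the diameter contracts by $1-\gamma/2$ in time $T_0$, up to the additive term $2\beta\int\bar e$. So (R) holds for $\sum_i\xi_ix_i$ over such signals. This covers fixed graphs and balanced switching in $\mathcal S$. One-way dropouts destroy the conservation law.

### B. A Time-Invariant Algorithm

We propose the command law
$$u_i=\max\{x_i,\ z_i+y_i/\beta-b_i\mathbf 1_p\},\qquad\dot b_i=-\alpha b_i+|e_i|,\qquad b_i(0)=0, \tag{13}$$
where the maximum is componentwise. A disturbed agent pulls the group down by more than it can have raised it. The stored initial positions prevent a lasting undershoot.

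**Theorem 4.1.** Let $0<\alpha\le\gamma/(2n(2\beta+1)T_0)$, and let $F(x)$ be the componentwise maximum of the $x_i$. Then (8), (13), (9) robustly assigns $F$ over $\mathcal S$. With (10) in place of (9), $q_i\to F(x)$ and $\dot q_i\to0$ for every signal in $\mathcal S$, all parameters and all bounded disturbances.

*Proof:* By Lemma 4.1, it suffices to prove (R). Fix a coordinate and let $x^*=\max_ix_i$. Put $B=\sum_ib_i$, so that $\dot B=-\alpha B+\bar e$. Let
$$B_k=B(kT_0),\qquad\varepsilon_k=\int_{kT_0}^{(k+1)T_0}\bar e,\qquad\Lambda=2\beta+1,\qquad\varrho=e^{-\alpha T_0}.$$
Then $B_{k+1}\ge\varrho(B_k+\varepsilon_k)$ and $\varrho\ge1-\gamma/(2n\Lambda)\ge\frac12$.

We claim that all $z_i(kT_0),\zeta_i(kT_0)$ are at most $x^*+\Lambda B_k$. This holds for $k=0$. Assume it for $k$. Some agent $r$ has $b_r\ge B_k/(2n)$ throughout the next block. Take
$$m=x^*+\Lambda B_k,\qquad b=B_k/(2n),\qquad\sigma=\bar e.$$
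Since $x_i\le m-b$, the hypotheses of Lemma 4.2 follow from (11) and (13). At the end of the block, the excess over $x^*$ is at most
$$\Big(\Lambda-\frac\gamma{2n}\Big)B_k+\beta\varepsilon_k\le\Lambda\varrho(B_k+\varepsilon_k)\le\Lambda B_{k+1}.$$
This proves the claim.

For the lower bound, let $l_k$ be the largest of $0$ and the numbers $x^*-z_i(kT_0)$, $x^*-\zeta_i(kT_0)$. An agent $r$ with $x_r=x^*$ always has $u_r\ge x^*$. Apply Lemma 4.2 to $x^*-z$, $x^*-\zeta$, $x^*-u$, with $m=b=l_k$ and $\sigma=\bar e+B$. It gives
$$l_{k+1}\le(1-\gamma)l_k+\beta\int_{kT_0}^{(k+1)T_0}(\bar e+B),\qquad l_0\le D(x).$$

Choose $0<\lambda<\alpha$ with $(1-\gamma)e^{\lambda T_0}<1$. Then $B\le n\langle e\rangle_\lambda/(\alpha-\lambda)$. Summing the geometric series gives (R) for $z_i,\zeta_i$ at the times $kT_0$. The first assertion of Lemma 4.2 extends it to all times. Finally, $|u_i-x^*|\le\max_j|z_j-x^*|+\bar e+B$. ∎

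### C. Arbitrary Consensus Equilibria

Let $F$ satisfy
$$|F(x)-F(x')|\le\ell|x-x'|,\qquad F(c,\dots,c)=c. \tag{14}$$
Examples are every weighted average and the componentwise median. We now assume that the agents know $n$ and their labels, and share a clock.

Time is divided into slots of length $h$. In each slot one agent holds a target and all others follow. Agent $j$ *sends* $v$ by holding the target $z_j+v$, with $z_j$ evaluated at the start of the slot. The *reading* of agent $i$ is the increment of its own $z_i$ over the slot.

For $m>0$, let $v\bmod m\in[0,m)^p$ and $[v]_m\in[-m/2,m/2)^p$ be the componentwise residues of $v$. A power of two may have any integer exponent. Put
$$\bar n=n+2,\qquad\theta=\frac1{1100\,\bar n},\qquad\kappa=\frac3\theta.$$
Each agent keeps a scale $\Delta_i\ge0$. Agent $1$ also keeps estimates $\hat x=(\hat x_1,\dots,\hat x_n)$.

**Opening slot.** Agent $1$ holds $x_1$ and sets $\hat x_j=x_1$ for all $j$. At time $h$, each agent sets
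$$\Delta_i=8|z_i(h)-x_i|+\kappa\beta\int_0^h|e_i|.$$

The following frame of $2n+1$ slots is then repeated forever.

1. For $j=1,\dots,n$ in turn, agent $j$ sends $\Delta_j\mathbf 1_p$. Each agent $i$ lets $\hat S_i$ be the maximum norm of the sum of its $n$ readings.
2. For $j=1,\dots,n$ in turn, agent $j$ sends
$$v_j=4m_j\mathbf 1_p+(x_j\bmod m_j),$$
where $m_j$ is the power of two in $[\hat S_j,2\hat S_j)$. If $\hat S_j=0$, it sends $v_j=0$. Let $\hat v$ be the reading of agent $1$. If its first component is positive, agent $1$ finds the power of two $\hat m$ for which that component lies in $[3\hat m,6\hat m)$, and updates
$$\hat x_j\leftarrow\hat x_j+[\hat v-\hat x_j]_{\hat m}.$$
Otherwise $\hat x_j$ is unchanged.
3. Agent $1$ holds $F(\hat x)$. At the end of this slot, each agent sets
$$\Delta_i\leftarrow\frac{\hat S_i}{4n}+\kappa\beta\int_{\text{frame}}|e_i|.$$

Only the digits of $x_j$ that may currently be wrong are sent. A disturbance large enough to corrupt the estimates also raises the scale enough for them to be repaired.

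**Theorem 4.2.** Let $F$ satisfy (14). There is $h_0$, depending only on $n,\ell,\beta,T,\underline a$, such that the following holds for every multiple $h\ge h_0$ of $T_0$. With (8) and (9), the above algorithm robustly assigns $F$ over $\mathcal S$. With (10) in place of (9), $q_i\to F(x)$ and $\dot q_i\to0$ for every signal in $\mathcal S$, all parameters and all bounded disturbances.

*Proof:* We again prove (R). At the start of a frame, let $S=\sum_i\Delta_i$ and $E=|\hat x-x|$, and let $\rho$ be the radius about the last target $F(\hat x)$. Let $\varepsilon=\beta\int_{\text{frame}}\bar e$. A superscript $+$ denotes values at the start of the next frame. We show that
$$E\le S/4,\qquad\rho\le\theta S \tag{15}$$
is invariant. Take $h$ so large that the factor $\eta$ in (12) satisfies $40\bar n\eta\le\theta$. One further condition on $\eta$ is imposed below.

*Step 1: reading errors.* Call the radius about a slot's target, at the end of that slot, its *residual*. Consider a slot in which $v$ is sent. Let $w',\rho'$ be the previous target and residual, and $w'',\rho''$ the new ones. Then $|w''-w'-v|\le\rho'$, so (12) gives
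$$\rho''\le\eta(2\rho'+|v|)+\beta\int_{\text{slot}}\bar e.$$
Every reading differs from $v$ by at most $2\rho'+\rho''$. Since $\eta\le1/4$, induction shows that the residuals in the frame are at most $\rho+2\eta\bar v+\varepsilon$, as long as the vectors sent have norm at most $\bar v$.

In the first pass we may take $\bar v=S$, so the residuals are at most $S+\varepsilon$. Summing the target increments shows that $|\hat S_i-S|$ is at most $\bar n$ times the largest residual, including the initial one. Hence $\hat S_i\le2\bar n(S+\varepsilon)$, and
$$|v_j|\le10\hat S_j\le20\bar n(S+\varepsilon).$$
All residuals in both passes are therefore at most
$$\theta S+40\bar n\eta(S+\varepsilon)+\varepsilon\le N:=2\theta S+2\varepsilon.$$
Consequently
$$|\hat S_i-S|\le\bar nN,\qquad|\hat v-v_j|\le3N. \tag{16}$$

*Step 2: estimation error.* We claim that $E^+\le33\bar nN$.

Suppose first that $\bar nN<S/16$. Then $m_j>15S/16$ and $|\hat v-v_j|<S/16$. The first component of $\hat v$ lies in $(3m_j,6m_j)$, so $\hat m=m_j$. Modulo $m_j$, the vector $\hat v-\hat x_j$ equals
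$$(x_j-\hat x_j)+(\hat v-v_j),$$
whose norm is at most $5S/16<m_j/2$. The updated estimate is thus exactly $x_j+\hat v-v_j$, and $E^+\le3N$.

Suppose instead that $S\le16\bar nN$. Then $E\le4\bar nN$ and $\hat S_j\le17\bar nN$. An update has norm at most
$$\hat m/2\le|\hat v|/6\le(170\bar n+3)N/6\le29\bar nN.$$
The claim follows in this case too.

*Step 3: invariance.* By (16), $|S^+-S/4-\kappa\varepsilon|\le\bar nN/4$. Since $\bar nN=S/550+2\bar n\varepsilon$,
$$0.24\,S+2\varepsilon/\theta\le S^+\le S/2+2\kappa\varepsilon. \tag{17}$$
Step 2 gives $4E^+\le0.24\,S+264\bar n\varepsilon\le S^+$, which is the first part of (15).

The target preceding the frame is within $\ell E$ of $F(x)$. Each sending slot changes the target by at most $20\bar n(S+\varepsilon)+N$. The closing target is within $\ell E^+$ of $F(x)$. Hence there is $c_1$, depending only on $n$ and $\ell$, with two properties:

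- every target in the frame is within $c_1(S+\varepsilon)$ of $F(x)$;
- at the start of each slot, the radius about its target is at most $c_1(S+\varepsilon)$.

Require also $\eta c_1\le\theta/5$. By (12) and (17),
$$\rho^+\le\eta c_1(S+\varepsilon)+\varepsilon\le\theta S/5+2\varepsilon\le\theta S^+.$$
Thus (15) is invariant. The two conditions on $\eta$ determine $h_0$.

*Step 4: initialization.* Let $D_1=\max_j|x_j-x_1|$ and $\varepsilon_{-1}=\beta\int_0^h\bar e$. The opening target $x_1$ equals $F(\hat x)$. At time $h$ we have $E=D_1$ and $\rho\le\eta D_1+\varepsilon_{-1}$. An agent farthest from $x_1$ has moved its reference by at least $D_1-\rho$, and no reference has moved by more than $D_1+\rho$. Therefore
$$4D_1+(\kappa-8)\varepsilon_{-1}\le S\le16nD_1+2\kappa\varepsilon_{-1}.$$
The lower bound gives (15) for the first frame.

*Step 5: conclusion.* Number the frames by $k=0,1,\dots$. By (17) and Step 4,
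$$S_k\le16n\,2^{-k}D(x)+2\kappa\sum_{l=-1}^{k-1}2^{-(k-1-l)}\varepsilon_l. \tag{18}$$
By (12) and Step 3, throughout frame $k$ all $z_i,\zeta_i$ lie within $(2c_1+1)(S_k+\varepsilon_k)$ of $F(x)$. In the opening slot they lie within $(1+\ell)D(x)+\varepsilon_{-1}$ of it.

To estimate these states at a given time $t$, causality allows us to replace $e$ by zero after $t$. Choose $\lambda>0$ with $e^{\lambda(2n+1)h}<2$. Summing the geometric series in (18) then gives (R) for $z_i$ and $\zeta_i$. Each command $u_i$ is either a target or, by (11), within $\bar e$ of a convex combination of the $z_j$. This completes (R), and Lemma 4.1 applies. ∎

**Remark 4.2.** With (9), both algorithms have the form (4) and satisfy (S1), and none of their parameters grows with time. They fail (S2). Since $\mathcal D(\mathcal G)$ lies in a class $\mathcal S$ whenever $\mathcal G$ is strongly connected, Theorems 3.1 and 4.2 give opposite answers to the same averaging problem.

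**Remark 4.3.** In comparison with the switching results in [1], the equilibrium is explicit and does not depend on the graph. Property (R) needs only a vanishing tracking error for exact convergence, rather than an integrable one. A merely bounded error still gives bounded positions. On the other hand, we use known connectivity bounds, and our constants are very conservative. A spanning tree alone cannot suffice for averaging, because every agent must be able to influence every other.

**Remark 4.4.** Exact relative measurements are not essential. Suppose that each $y_i$ has an error of norm at most $\beta\bar\nu$, with $\bar\nu$ known. Replace $|e_i|$ by $|e_i|+\bar\nu$ in the command laws and in $\bar e$. Then (11) remains valid, and the same proofs give (R) with an additional term proportional to $\bar\nu$.

## V. An Example

The drift can be computed exactly in a small network. Take two unit point masses on a line, with $a_{12}=a_{21}=\beta=1$. Let both agents follow and use (9), so that $\ddot z_i+2\dot z_i=y_i$. Without dropouts, this linear algorithm robustly assigns the average, and it conserves $\frac14(z_1+\zeta_1+z_2+\zeta_2)$.

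Start at rest at the origin and set $a_{21}=0$ on $[0,1)$. Agent $2$ stays at rest during this interval. The disturbance
$$d_1=z_1-2\varepsilon(1+t)^2$$
makes $q_1=\varepsilon t^2$. Here $\ddot z_1+2\dot z_1=-\varepsilon t^2$, so $|z_1|\le\varepsilon/12$ and $|d_1|<9\varepsilon$. The formerly conserved quantity changes by
$$\frac14\int_0^1y_1\,dt=-\frac{\varepsilon}{12}.$$
After the link returns and the disturbance ends, the agents meet at $-\varepsilon/12$.

Repeat this event with $\varepsilon=1/k$ on the $k$th occasion, waiting long enough between events that the effects of the remaining disagreement are summable. The disturbance tends to zero and is square integrable, but the agents drift to $-\infty$. Under the same disturbance and dropouts, the algorithms of Theorems 4.1 and 4.2 return the agents to the origin.

## VI. Conclusions

We have studied whether a Lagrangian network without communication can be exponentially input-to-state stable about a prescribed consensus point under switching directed graphs. For algorithms that are smooth with bounded gains at consensus, single one-way dropouts already force a first-order dictatorship. Nonsmooth algorithms remove this obstruction on uniformly jointly strongly connected graphs with known bounds. With labels and a common clock, they assign every Lipschitz rule that fixes consensus configurations. Whether the same estimate can be achieved for the average without labels, a clock or known connectivity bounds is not settled here.

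## References

[1] J. Mei, "Distributed consensus for multiple Lagrangian systems with parametric uncertainties and external disturbances under directed graphs," *IEEE Trans. Control Netw. Syst.*, 2020; arXiv:1907.10897.

[2] W. Ren, "Distributed leaderless consensus algorithms for networked Euler–Lagrange systems," *Int. J. Control*, vol. 82, no. 11, pp. 2137–2149, 2009.

[3] E. Nuño, R. Ortega, L. Basañez, and D. Hill, "Synchronization of networks of nonidentical Euler–Lagrange systems with uncertain parameters and communication delays," *IEEE Trans. Autom. Control*, vol. 56, no. 4, pp. 935–941, 2011.

[4] H. Wang, "Consensus of networked mechanical systems with communication delays: A unified framework," *IEEE Trans. Autom. Control*, vol. 59, no. 6, pp. 1571–1576, 2014.

[5] H. Wang, "Dynamic feedback for consensus of networked Lagrangian systems," arXiv:1707.03657, 2017.

[6] A. Abdessameud, "Distributed consensus of Euler–Lagrange systems under switching directed graphs," in *Proc. American Control Conf.*, 2018, pp. 56–61.

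[7] G. Shi and K. H. Johansson, "Multi-agent robust consensus: Convergence analysis and application," arXiv:1108.3226, 2011.

[8] H. Wang, "Towards manipulability of interactive Lagrangian systems," arXiv:1806.06723, 2018.

[9] G. Barkai and I.-C. Morărescu, "How network perturbations distort agreement trajectories in LTI multi-agent systems," arXiv:2607.18913, 2026.

[10] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE FOCS*, 2003.

[11] K. Cai and H. Ishii, "Average consensus on arbitrary strongly connected digraphs with time-varying topologies," *IEEE Trans. Autom. Control*, vol. 59, no. 4, 2014.

[12] J. M. Hendrickx and J. N. Tsitsiklis, "Fundamental limitations for anonymous distributed systems with broadcast communications," in *Proc. Allerton Conf.*, 2015.

[13] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

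[14] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[15] K. Liu, Z. Ji, and W. Ren, "Necessary and sufficient conditions for consensus of second-order multiagent systems under directed topologies without global gain dependency," *IEEE Trans. Cybern.*, vol. 47, no. 8, pp. 2089–2098, 2017.

[16] Y. Dieudonné, S. Dolev, F. Petit, and M. Segal, "Deaf, dumb, and chatting asynchronous robots," in *Proc. OPODIS*, 2009.

[17] R. Carli, F. Fagnani, P. Frasca, and S. Zampieri, "Efficient quantization for average consensus," arXiv:0903.1337, 2009.

[18] Y. Lu and C. De Sa, "Moniqua: Modulo quantized communication in decentralized SGD," in *Proc. ICML*, 2020.

[19] D. Deplano, M. Franceschelli, and A. Giua, "Dynamic min and max consensus and size estimation of anonymous multiagent networks," *IEEE Trans. Autom. Control*, vol. 68, no. 1, 2023.

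[20] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[21] R. Kelly, V. Santibáñez, and A. Loría, *Control of Robot Manipulators in Joint Space*. Springer, 2005.

[22] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, pp. 53–98, 1979.
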